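# Graded Uncertainty Partitioning with Optimal Convergence Rates for Chance-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioning the uncertainty domain of a chance-constrained program into $K$ cells yields a tightened and a relaxed problem, whose values enclose the optimal value. We determine how fast this interval can shrink. For additive uncertainty with a bounded density, and for almost every risk level and linear perturbation of the cost, we construct polytopic partitions for which its length is $O(K^{-2})$ in every dimension $d$. In comparison, the error in the feasible set can be of order $K^{-1/d}$ for every partition. The result needs neither convexity nor smoothness, and it covers optimal control of piecewise affine systems. For general constraints that are affine in the uncertainty, the best length at a smooth nondegenerate optimum has exact order $K^{-2/k^\star}$, where $k^\star$ is the rank of a single constraint row. We also give a data-driven scheme that attains the rate $K^{-2}$ without knowing the optimizer.

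## I. Introduction

Chance constraints are a standard way to express safety requirements in control and operations research. They are usually handled by sampling [2], [3], so that the size of the resulting problem grows with the amount of data.

Cordiano, Jafarian, and De Schutter [1] proposed an alternative in which the user chooses this size. They divide the uncertainty domain into $K$ cells, and they solve a tightened and a relaxed problem whose values enclose the true optimal value. No rate in $K$ is given. In their ten-dimensional example the interval closes slowly: its length goes from about 51 to 36 as $K$ goes from 5 to 200.

Standard tools suggest that this is unavoidable. Optimal quantization in dimension $d$ has error of order $K^{-1/d}$ [4], and simplicial partitions give the same order for the mass of the cells crossed by a hyperplane [5]. Partitions adapted to the solution are known to help for two-stage linear programs [6], [7], where the analysis rests on convex duality. For chance constraints with finite support, scenario grouping [8] and adaptive partitioning [9] provide valid bounds. The method of [9] terminates finitely, but its guarantee allows one cell per scenario. Partitions have also been used in branch-and-bound for expected-value problems [10].

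To our knowledge, the following question has not been studied: *how short can the interval of [1] be with $K$ cells, and which partitions achieve this?* Our contributions are as follows.

*1) A dimension-free exponent:* For additive uncertainty, the length is generically $O(K^{-2})$. The decision set may be any compact set, and the constraint any disjunction of joint constraints.

*2) The exact exponent:* At a smooth nondegenerate optimum, the best length over all measurable partitions has order $K^{-2/k^\star}$ for an explicit integer $k^\star$. Partitions into boxes are provably slower when an additive constraint is oblique.

*3) A data-driven scheme:* Recentering the partition at the relaxed solution attains the generic rate. It uses one dataset, whose size does not depend on $K$.

Two ingredients have known counterparts. Matching an approximation error to the quadratic growth of the cost is familiar from the cluster problem in branch-and-bound [11]. Our genericity lemma is a one-sided form of Krylov's parabolic Alexandrov theorem [12]. The new parts are the partition and the matching lower bound.

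Section II states the problem, and Section III constructs the partition. Section IV proves the rates, and Section V discusses implementation. Section VI gives examples, and Section VII concludes.

## II. Preliminaries and problem formulation

### A. Mathematical notation

The norm is Euclidean, $t_+=\max\{t,0\}$, and $\|b_1\wedge\dots\wedge b_q\|$ is the volume of the parallelepiped spanned by $b_1,\dots,b_q$. The symbol $C$ denotes a positive constant that depends only on the problem and may change between occurrences. A constant $C_\kappa$ may also depend on $\kappa$. We write $u\asymp v$ if $v/C\le u\le Cv$.

The uncertainty domain $\mathcal D\subset\mathbb R^d$ is a compact convex polytope with nonempty interior. We identify affine functions of $\theta$ with vectors $a\in\mathbb R^{d+1}$ through
$$a[\theta]:=a^\top\tilde\theta,\qquad \tilde\theta:=\frac{(\theta,1)}{\max_{\theta'\in\mathcal D}\|(\theta',1)\|}.$$
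Thus $\|\tilde\theta\|\le1$ on $\mathcal D$. We say that $a$ *crosses* a set $S$ if $\inf_S a[\theta]\le0\le\sup_S a[\theta]$.

### B. Problem formulation

Let $\mathcal X\subset\mathbb R^n$ be compact. Given *rows* $\ell_i(x,\theta)=a_i(x)[\theta]$, $i=1,\dots,m$, and nonempty index sets $\mathcal I_1,\dots,\mathcal I_Z$, let
$$g(x,\theta)=\min_{h\le Z}\max_{i\in\mathcal I_h}\ell_i(x,\theta).$$
With $f(x)=\mathbb E[J(x,\theta)]$ and $R(x)=\mathbb P(g(x,\theta)>0)$, we consider
$$\mathrm{CP}_\varepsilon:\quad \min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad R(x)\le\varepsilon,$$
with optimal value $J^\star_\varepsilon$.

**Assumption 1.** The distribution $\mathbb P$ is supported on $\mathcal D$ and has a bounded density. The maps $a_i$ are Lipschitz and normalized so that $\|a_i(x)\|=1$.

**Assumption 2.** The cost $J$ is continuous. For each $x$, the function $J(x,\cdot)$ is affine on every convex subset of $\mathcal D$ on which no row has a zero.

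Assumption 2 holds for every continuous cost that does not depend on $\theta$, and in particular when $f$ is evaluated exactly. It also covers piecewise affine costs, since their kinks can be listed as rows that belong to no $\mathcal I_h$. Let $\omega=\max_{x,\theta,\theta'}|J(x,\theta)-J(x,\theta')|$.

Consider a partition of $\mathcal D$ into Borel cells $\mathcal D^{(j)}$, with masses $p^{(j)}$ and centroids $\bar\theta^{(j)}$. At a decision $x$, a cell is called

- *safe* if, for some $h$, we have $\sup_{\mathcal D^{(j)}}\ell_i(x,\cdot)\le0$ for all $i\in\mathcal I_h$;
- *unsafe* if, for every $h$, we have $\inf_{\mathcal D^{(j)}}\ell_i(x,\cdot)>0$ for some $i\in\mathcal I_h$;
- *undecided* otherwise.

Let $R^-(x)$ be the mass of the unsafe cells, $R^+(x)$ the mass of the cells that are not safe, and $\chi(x)$ the mass of the cells crossed by some $a_i(x)$. With
$$f^\pm(x)=\sum_j p^{(j)}J(x,\bar\theta^{(j)})\pm\omega\chi(x),$$
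the partition-based and relaxed problems have values
$$J^\star_{\mathrm{PP}_\varepsilon}=\inf\{f^+(x):R^+(x)\le\varepsilon\},\qquad J^\star_{\mathrm{RP}_\varepsilon}=\min\{f^-(x):R^-(x)\le\varepsilon\}.$$
The minimum is attained because $f^-$ and $R^-$ are lower semicontinuous. These are the problems of [1] with the tightest row-wise relaxation. The only change is that the margin $\omega\chi(x)$ replaces their uniform Lipschitz margin on the cost. Estimated masses are treated in Section V.

An undecided cell is crossed, and the centroid rule is exact on a cell that is not crossed. Hence $R^-\le R\le R^+$, $f^-\le f\le f^+$, and
$$\Delta:=(R^+-R^-)+(f^+-f^-)\le(1+2\omega)\chi. \tag{1}$$
In particular $J^\star_{\mathrm{RP}_\varepsilon}\le J^\star_\varepsilon\le J^\star_{\mathrm{PP}_\varepsilon}$. We study
$$\Gamma(K):=\inf\big(J^\star_{\mathrm{PP}_\varepsilon}-J^\star_{\mathrm{RP}_\varepsilon}\big),$$
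where the infimum is over all partitions with at most $K$ cells.

**Definition 1.** The rows have *rank* $k\in\{1,\dots,d\}$ if they can be divided into groups such that:

1. for each group $G$, the vectors $a_i(x)$, with $i\in G$ and $x\in\mathcal X$, lie in a subspace $V_G$ of dimension $k+1$;
2. $a_i(x)\ne\pm a_j(x)$ for all $x$ whenever $i$ and $j$ are in different groups.

A single group always gives rank $d$. Additive rows $C_ix+D_i\theta+b_i$ with $D_i\neq0$ have rank 1: group them by the direction of $D_i$, and take $V_G=\operatorname{span}\{(D_i,0),(0,1)\}$.

## III. Graded uncertainty partitioning

The idea is simplest for additive rows. To certify an accuracy $\eta$, only decisions within distance about $\sqrt\eta$ of the optimizer must be resolved to that accuracy. For these decisions, each constraint hyperplane sweeps a slab of width $\sqrt\eta$, which takes $\eta^{-1/2}$ slices. Two nonparallel slabs overlap in mass $O(\eta)$, so the overlap needs no fine resolution. The cell counts of different rows therefore add instead of multiplying.

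### A. Partitioning scheme

The construction takes unit vectors $y_1,\dots,y_m$, divided into groups, and subspaces $V_G\supseteq\{y_i:i\in G\}$ of dimension $k+1\ge2$. We require $\|y_i\wedge y_j\|\ge\sigma$ for indices in different groups, where $0<\sigma\le1/(m+1)$.

For each group, choose a unit vector $b_G\in V_G$ with $\|b_G\wedge y_i\|\ge1/(m+1)$ for all $i\in G$. Such a vector exists. Indeed, among $m+1$ equally spaced lines in a plane of $V_G$, each $y_i$ makes an angle less than $\pi/(2m+2)$ with at most one. Let $\mathcal Y_G=\{b_G\}\cup\{y_j:j\notin G\}$. Then
$$|\mathcal Y_G|\le m,\qquad \|y_i\wedge y\|\ge\sigma\quad\text{for } i\in G,\ y\in\mathcal Y_G. \tag{2}$$

Fix $\kappa\in(0,1/36]$ and $\rho\in(0,1]$. The *graded partition* is built in three steps, in which equations that hold identically are ignored.

*Step 1 (pieces).* Cut $\mathcal D$ by a grid of cubes of diameter $\kappa$, and by the hyperplanes $(y_i\pm y_j)[\theta]=0$. On each piece, one index $i_0$ minimizes $|y_i[\theta]|$ throughout. The group $G$ of $i_0$ is called the group of the piece.

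*Step 2 (blocks).* Cut the piece by
$$y[\theta]=\pm\kappa\rho^2(1+\kappa)^l,\qquad y\in\mathcal Y_G,\quad l=0,1,\dots$$
A resulting block that lies in a slab $|y[\theta]|\le\kappa\rho^2$, $y\in\mathcal Y_G$, is kept as a cell. On any other block $B$, each $y\in\mathcal Y_G$ has a constant sign and satisfies $\lambda_y\le|y[\theta]|\le(1+\kappa)\lambda_y$, where $\lambda_y\le1$ is one of the levels above. Set
$$w_B=\prod_{y\in\mathcal Y_G}\lambda_y^{1/(2m)},\qquad \nu_B=\frac{\kappa\rho}{w_B},\qquad \zeta(\theta)=\frac{\lambda_{b_G}}{|b_G[\theta]|}\,\tilde\theta .$$

*Step 3 (cells).* Cut $B$ along the sets
$$v^\top\zeta(\theta)\in\nu_B\mathbb Z,\qquad \arctan\big(y_i^\top\zeta(\theta)/\rho\big)\in\nu_B\mathbb Z,$$
where $v$ ranges over an orthonormal basis of $V_G$ and $i$ ranges over $G$.

After clearing the denominator, each cut in Step 3 is a hyperplane whose coefficient vector lies in $V_G$. All cells are therefore convex polytopes, with boundary points assigned to any one adjacent cell. The construction does not use $\mathbb P$.

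### B. Crossing error

**Lemma 1.** Under Assumption 1, for linearly independent $b_1,\dots,b_q\in\mathbb R^{d+1}$ and $s_1,\dots,s_q\ge0$,
$$\mathbb P\big(|b_l[\theta]|\le s_l\ \ \forall l\big)\le\frac{C\,s_1\cdots s_q}{\|b_1\wedge\dots\wedge b_q\|}.$$

*Proof:* See Appendix A.

For $r\ge\rho$, let $\mathcal E_r$ be the union of the slabs $|y[\theta]|\le2\kappa r^2$ over $y\in\bigcup_G\mathcal Y_G$. By Lemma 1, $\mathbb P(\mathcal E_r)\le C\kappa r^2$.

**Lemma 2.** Under Assumption 1, the graded partition has at most $C_\kappa\rho^{-k}$ cells. Moreover, let $r\ge\rho$, let $i\in G$, and let $a$ be a unit vector with $\|a-y_i\|\le r$.

(a) Each cell crossed by $a$ is contained in $\mathcal E_r$ or in the slab $|a[\theta]|\le8\sqrt\kappa\,r$.

(b) If also $\operatorname{dist}(a,V_G)\le r^2$, then the cells crossed by $a$ lie in a set of probability at most $C\kappa r^2$. This set is a Boolean combination of at most $5m$ polynomial inequalities of degree at most 6.

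The constants depend on the vectors $y_i$ and the spaces $V_G$ only through $m$, $d$, and $\sigma$.

*Proof:* See Appendix B.

If the rows have rank $k$, we may take $y_i=a_i(z)$ for any *center* $z\in\mathcal X$. By compactness, one value of $\sigma$ works for all $z$. Applying Lemma 2(b) to each $a_i(x)$, with $r^2=\rho^2+C\|x-z\|^2$, gives
$$\chi(x)\le C\kappa\big(\rho^2+\|x-z\|^2\big)\qquad\forall x,z\in\mathcal X. \tag{3}$$
The error thus grows only quadratically away from the center, with a coefficient as small as we wish.

## IV. Performance analysis

### A. Generic stability of the optimum

Define the *excess* of a decision as
$$e(x)=(f(x)-J^\star_\varepsilon)_++(R(x)-\varepsilon)_+ .$$

**Definition 2.** $\mathrm{CP}_\varepsilon$ is *stable* if it has a minimizer $x^\star$ and there is $A\ge1$ such that, for all $x\in\mathcal X$ and $s\in[0,1/A]$,
$$\|x-x^\star\|^2\le Ae(x),\qquad |f(x)-J^\star_\varepsilon|\le Ae(x),\qquad J^\star_{\varepsilon-s}\le J^\star_\varepsilon+As. \tag{4}$$

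**Lemma 3.** Let $\mathcal X$ be compact, $f$ continuous, and $R$ lower semicontinuous. For Lebesgue almost every $(c,\varepsilon)\in\mathbb R^n\times(\min R,1)$, the problem with cost $f(x)+c^\top x$ and risk level $\varepsilon$ is stable.

*Proof:* See Appendix C.

The next lemma turns a bound on $\Delta$ into a bound on the interval. To cover estimated masses, we allow $R^\pm$, $f^\pm$, and $\Delta$ to be computed from another probability measure on $\mathcal D$, provided that, for some $\delta\ge0$,
$$R^--\delta\le R\le R^++\delta,\qquad f^--\delta\le f\le f^++\delta. \tag{5}$$
Then $J^\star_\varepsilon$ lies between $\underline J:=J^\star_{\mathrm{RP}_{\varepsilon+\delta}}-\delta$ and $\overline J:=J^\star_{\mathrm{PP}_{\varepsilon-\delta}}+\delta$.

**Lemma 4.** Let $\mathrm{CP}_\varepsilon$ be stable and let (5) hold. Suppose that, for some $\xi\ge\delta$,
$$\Delta(x)\le\xi+\frac{e(x)}{2A}\qquad\forall x\in\mathcal X.$$
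Then every minimizer $x$ of $\mathrm{RP}_{\varepsilon+\delta}$ satisfies $e(x)\le10\xi$. If also $\xi\le1/(6A)$, then $\overline J-\underline J\le30A\xi$.

*Proof:* See Appendix D.

### B. The generic rate

**Theorem 1.** Let Assumptions 1 and 2 hold, and let the rows have rank $k$. If $\mathrm{CP}_\varepsilon$ is stable, then for all large $K$ there is a partition into at most $K$ convex polytopes with
$$J^\star_{\mathrm{PP}_\varepsilon}-J^\star_{\mathrm{RP}_\varepsilon}\le CK^{-2/k}.$$
In particular, for additive uncertainty, $\Gamma(K)=O(K^{-2})$ for almost every pair of a linear cost perturbation and a risk level $\varepsilon>\min R$.

*Proof:* Center the graded partition at $x^\star$. By (1), (3), and (4),
$$\Delta(x)\le C\kappa\big(\rho^2+e(x)\big).$$
Fix $\kappa$ so that $C\kappa\le1/(2A)$. Lemma 4, with $\delta=0$ and $\xi=\rho^2$, bounds the interval by $30A\rho^2$ for small $\rho$. By Lemma 2, the choice $\rho=(C_\kappa/K)^{1/k}$ uses at most $K$ cells. The last claim follows from Lemma 3, since $R$ is lower semicontinuous by Fatou's lemma. ∎

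### C. The exact exponent

We now identify the best exponent for an individual smooth problem.

**Assumption 3.** The density is bounded away from zero on $\mathcal D$. A minimizer $x^\star$ lies in the interior of $\mathcal X$. The maps $f$, $R$, and $a_i$ are $C^2$ near $x^\star$, and $\nabla f(x^\star)\ne0$.

Let $y_i=a_i(x^\star)$ and $T=\nabla f(x^\star)^\perp$. We have $\nabla R(x^\star)\perp T$, since otherwise some direction would decrease both $f$ and $R$. Let $a_i'$ be the Jacobian of $a_i$ at $x^\star$. Its range is orthogonal to $y_i$, because $\|a_i\|\equiv1$.

**Definition 3.** The *local rank* of row $i$ is $k_i=\dim(a_i'T)$. The row is *exposed* if some $\theta_0\in\operatorname{int}\mathcal D$ satisfies
$$g(x^\star,\theta_0)=y_i[\theta_0]=0,\qquad y_j[\theta_0]\ne0\quad\forall j\ne i.$$
We denote by $k^\star$ the largest local rank of an exposed row.

Thus $k_i$ counts the directions in which the $i$-th hyperplane can move at no first-order cost. For a row that is not normalized, it is the dimension of $a_i'T$ modulo $a_i(x^\star)$.

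The lower bounds rest on the following counting argument, which makes no assumption on the shape of the cells.

**Lemma 5.** Fix a partition with $K$ cells, a Borel set $W\subseteq\mathcal D$, a compact interval $I$, Borel maps $\tau_1,\dots,\tau_k:W\to I$, and numbers $\alpha>0$, $H\ge1$. Assume that $\mathbb P(W)\ge|I|/H$, and that $\mathbb P(\theta\in W,\ \tau_l\in I')\le H|I'|$ for all $l$ and all intervals $I'$. Assume also that, for each $l$ and each $t\in I$, there is $x_{l,t}\in\mathcal X$ such that:

1. $R(x_{l,t})-R^-(x_{l,t})\le\alpha$;
2. on $W$, we have $g(x_{l,t},\theta)>0$ if $\tau_l(\theta)<t-\alpha$, and $g(x_{l,t},\theta)\le0$ if $\tau_l(\theta)>t+\alpha$.

If $12kH^2\alpha\le|I|$, then there are $t_1,\dots,t_k\in I$ and a cell $S$, unsafe at every $x_{l,t_l}$, such that
$$\mathbb P\big(\theta\in S\cap W,\ |\tau_l(\theta)-t_l|\le24kH^2\alpha\ \ \forall l\big)\ge\frac{\mathbb P(W)}{2K}.$$

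*Proof:* See Appendix E.

**Theorem 2.** Let Assumptions 1–3 hold, and let row $i$ be exposed with $k_i\ge1$.

(a) Every partition with $K$ cells satisfies $J^\star_\varepsilon-J^\star_{\mathrm{RP}_\varepsilon}\ge K^{-2/k_i}/C$.

(b) Suppose that $y_i[\theta]$ involves $q$ coordinates of $\theta$. If the cells are axis-parallel boxes intersected with $\mathcal D$, then $J^\star_\varepsilon-J^\star_{\mathrm{RP}_\varepsilon}\ge K^{-2/(2q-1)}/C$.

(c) Suppose that $\mathrm{CP}_\varepsilon$ is stable and that $J$ does not depend on $\theta$. Suppose also that $y_1,\dots,y_m$ and the unit vectors defining the facets of $\mathcal D$ are pairwise linearly independent. Then, for large $K$,
$$\Gamma(K)\asymp K^{-2/k^\star}.$$

*Proof:* (a) Write $y=y_i$ and $k=k_i$. The points $\theta_0$ in Definition 3 form a relatively open subset of the hyperplane $y[\theta]=0$. A nonzero vector orthogonal to $y$ cannot vanish on all of this subset. We can therefore choose $\theta_0$ and $u_1,\dots,u_k\in T$ such that the vectors $\phi_l=a_i'u_l$ are linearly independent and $\phi_l[\theta_0]=1$.

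Let $U\subset\mathcal D$ be a small axis-parallel cube centered at $\theta_0$. The function $g$ is continuous and always equals one of the rows. Hence, if $U$ is small enough, $g(x,\cdot)=\ell_i(x,\cdot)$ on $U$ for $x$ near $x^\star$. We may also assume that $\phi_l[\theta]\in[1/2,2]$ on $U$.

Suppose that $J^\star_{\mathrm{RP}_\varepsilon}\ge J^\star_\varepsilon-\eta$, where $\eta>0$ is below a small constant. It suffices to prove that $K\ge\eta^{-k/2}/C$. Define
$$W=\{\theta\in U:\sqrt\eta\le-y[\theta]\le2\sqrt\eta\},\qquad \tau_l(\theta)=-\frac{y[\theta]}{\phi_l[\theta]},\qquad I=\big[\tfrac12\sqrt\eta,\,4\sqrt\eta\big].$$
Then $\mathbb P(W)\ge\sqrt\eta/C$. On $W$, the inequality $|\tau_l-t|\le s$ implies $|(y+t\phi_l)[\theta]|\le2s$. By Lemma 1, the two mass conditions of Lemma 5 hold with $H$ independent of $\eta$.

Let $x_{l,t}=x^\star+tu_l-M\eta\nabla f(x^\star)$ for $t\in I$. For a large fixed $M$ and small $\eta$, Taylor expansion gives
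$$f(x_{l,t})<J^\star_\varepsilon-\eta,\qquad R(x_{l,t})\le\varepsilon+C\eta,$$
$$\ell_i(x_{l,t},\theta)=(t-\tau_l(\theta))\,\phi_l[\theta]+O(\eta)\quad\text{on }W.$$
Since $f^-\le f$, the point $x_{l,t}$ is infeasible for $\mathrm{RP}_\varepsilon$, that is, $R^-(x_{l,t})>\varepsilon$. Lemma 5 thus applies with $\alpha=C\eta$, and yields $t_1,\dots,t_k\in I$ with
$$\frac{\sqrt\eta}{CK}\le\mathbb P\big(|(y+t_l\phi_l)[\theta]|\le C\eta\ \ \forall l\big). \tag{6}$$
The vectors $y,\phi_1,\dots,\phi_k$ are linearly independent. In the expansion of $\bigwedge_l(y+t_l\phi_l)$, the coefficient of $y\wedge\phi_2\wedge\dots\wedge\phi_k$ is $t_2\cdots t_k$. This exterior product therefore has norm at least $\eta^{(k-1)/2}/C$. By Lemma 1, the right side of (6) is at most $C\eta^{(k+1)/2}$, which proves (a).

(b) Repeat the argument using $u_1$ alone. We obtain a cell $S$ and a decision $x=x_{1,t_1}$ such that $\ell_i(x,\cdot)>0$ on the box $S\cap U$, and
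$$\mathbb P\big(\theta\in S\cap U,\ \ell_i(x,\theta)\le C\eta\big)\ge\frac{\sqrt\eta}{CK}.$$
Consider a vertex of the closed box at which $\ell_i(x,\cdot)$ is smallest. This smallest value is nonnegative, and $q$ coefficients of $\ell_i(x,\cdot)$ are bounded away from zero. On the event above, each of the corresponding coordinates is therefore within $C\eta$ of its value at the vertex. The probability is at most $C\eta^q$, so $K\ge\eta^{1/2-q}/C$.

(c) The lower bound follows from (a). For the upper bound, put each row in its own group, and choose a space $V_j\ni y_j$ of dimension $k^\star+1$. If row $j$ is exposed, we require that $V_j\supseteq a_j'T$. By Taylor expansion and (4), an exposed row satisfies
$$\operatorname{dist}(a_j(x),V_j)\le C\big(\operatorname{dist}(x-x^\star,T)+\|x-x^\star\|^2\big)\le C\big(|f(x)-J^\star_\varepsilon|+\|x-x^\star\|^2\big)\le Ce(x).$$
These estimates hold on all of $\mathcal X$ by boundedness. Fix $x$ and let $r^2=\rho^2+Ce(x)$. Lemma 2(a) then applies to all rows, and Lemma 2(b) to the exposed ones. The cells that lie in $\mathcal E_r$ or are crossed by an exposed row have total mass at most $C\kappa r^2$.

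Any other undecided cell $S$ is crossed by a row $j$ that is not exposed. By Lemma 2(a), on $S$ we have
$$|\ell_j(x,\theta)|\le8\sqrt\kappa\,r,\qquad |y_j[\theta]|\le3r. \tag{7}$$
If $r$ exceeds a small constant $r_0$, the first inequality and Lemma 1 bound the total mass of these cells by $C\sqrt\kappa\,r^2$.

Let now $r\le r_0$. We claim that, for a large constant $C_1$, every $\theta\in S$ satisfies $|y[\theta]|\le C_1r$ for some facet vector $y$ or some $y=y_l$ with $l\ne j$. Suppose that this fails at some $\theta$. No row $l\ne j$ crosses $S$, since it would also satisfy (7). So $\ell_l(x,\cdot)$ has the sign of $y_l[\theta]$ throughout $S$.

By (7), $y_j[\cdot]$ is nonconstant, and $\theta$ is within $Cr$ of a point $\theta_0$ with $y_j[\theta_0]=0$. For large $C_1$, all other rows and all facet vectors have the same strict signs at $\theta_0$ as at $\theta$. In particular, $\theta_0\in\operatorname{int}\mathcal D$. Since $S$ is not unsafe, $g(x^\star,\theta_0)\le0$. Since $S$ is not safe, $g(x^\star,\theta_0)\ge0$. Thus row $j$ is exposed, a contradiction.

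For small $r_0$, the quantities $\|a_j(x)\wedge y\|$ are bounded away from zero. The claim, (7), and Lemma 1 then bound the mass of the remaining undecided cells by $C\sqrt\kappa\,r^2$. Since $\omega=0$, we obtain $\Delta(x)\le C\sqrt\kappa\,(\rho^2+e(x))$, and we conclude as in Theorem 1. ∎

An additive row has $k_i\le1$, so part (a) shows that the exponent 2 cannot be improved, even with nonconvex or disconnected cells. Part (b) applies to the gridding and adaptive splitting of [1]. If an exposed row with $k_i=1$ involves all $d$ coordinates, no rule for splitting boxes can beat $K^{-1/(d-1/2)}$.

## V. Discussion of the results and implementation

### A. Finding the partition from data

The partition in Theorem 1 is centered at the unknown optimizer, and it uses exact masses. Both requirements can be removed. We compute masses and centroids from $N$ independent samples, and we run the following scheme with a budget of $K$ cells.

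For each $\kappa\in\{2^{-6},2^{-7},\dots\}$ with $\kappa\ge1/K$, start from any $z\in\mathcal X$ and repeat $\lceil2\log_2K\rceil+1$ times:

1. Take the smallest power of two $\rho\in[1/K,1]$ for which the graded partition centered at $z$ has at most $K$ cells. If there is none, go to the next $\kappa$.
2. Solve $\mathrm{PP}_{\varepsilon-\delta}$ and $\mathrm{RP}_{\varepsilon+\delta}$, and record $[\underline J,\overline J]$.
3. Replace $z$ by a minimizer of $\mathrm{RP}_{\varepsilon+\delta}$.

The output is the intersection of the recorded intervals. The scheme solves $O(\log^2K)$ problems, and it uses neither $A$ nor a bound on the density.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let the rows have rank $k$. Let $\beta\in(0,1)$, $\delta>0$, and
$$N\ge C_0\,\frac{1+\log(1/\beta)}{\delta^2},$$
where $C_0$ depends only on $m$, $d$, and $\omega$. With probability at least $1-\beta$, the following hold.

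(a) For every partition, $J^\star_\varepsilon\in[\underline J,\overline J]$, and every feasible point of $\mathrm{PP}_{\varepsilon-\delta}$ is feasible for $\mathrm{CP}_\varepsilon$.

(b) If $\mathrm{CP}_\varepsilon$ is stable, $K\ge C$, and $\delta\le1/C$, then the output has length at most $C(K^{-2/k}+\delta)$.

*Proof:* Let $\mathcal S$ be the class of subsets of $\mathcal D$ given by Boolean combinations of at most $5m+2^m$ polynomial inequalities of degree at most 6. Its VC dimension $v$ is bounded in terms of $m$ and $d$. By the standard VC inequality [13], the empirical measure $\hat{\mathbb P}$ satisfies
$$\sup_{S\in\mathcal S}|\hat{\mathbb P}(S)-\mathbb P(S)|\le C'\sqrt{(v+\log(1/\beta))/N}$$
with probability at least $1-\beta$, where $C'$ is universal. Choose $C_0$ so that this is at most $\delta':=\delta/(m(1+2\omega))$, and work on this event.

The violation sets belong to $\mathcal S$. By Assumption 2, so do the superlevel sets of $J(x,\cdot)$. Hence the empirical risk is within $\delta'$ of $R$. Integrating over levels, the empirical mean cost is within $\omega\delta'$ of $f$. For any partition, these empirical quantities lie between $R^-$ and $R^+$, and between $f^-$ and $f^+$. This gives (5), and hence (a).

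The sets in Lemma 2(b) also belong to $\mathcal S$. So (3) holds for the empirical masses with an additional term $m\delta'$, for all centers at once. By (4), $\|x-z\|^2\le2A(e(x)+e(z))$. Thus, for some fixed small power of two $\kappa$,
$$\Delta(x)\le\delta+\rho^2+\frac{e(z)}{20}+\frac{e(x)}{2A}.$$
For large $K$ this $\kappa$ is tried, and Step 1 selects $\rho\le CK^{-1/k}$. By Lemma 4, the next center $z^+$ satisfies
$$e(z^+)\le C(K^{-2/k}+\delta)+\tfrac12e(z).$$
Since $e$ is bounded, the center of the last iteration has $e(z)\le C(K^{-2/k}+\delta)$. The second part of Lemma 4 gives (b). ∎

For a stable problem with additive uncertainty, an accuracy $\eta$ is therefore certified with $O(\eta^{-1/2})$ cells and $O(\eta^{-2})$ samples.

### B. Application: optimal control of piecewise affine systems

Consider the control problem of [1, Sec. V-B], with continuous piecewise affine dynamics, polytopic constraints, and a 1-norm stage cost. Assume that the additive disturbance sequence satisfies the density condition of Assumption 1.

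For each mode sequence, the predicted states are affine in the inputs and the disturbances. We take as rows the region inequalities, the state constraints, and the entries of the weighted states in the cost, for all mode sequences. A row that does not involve $\theta$ is constant on every cell. It is kept in $g$ but never counted as crossing, which does not affect (1) or the proofs of Theorems 1 and 3.

The remaining rows are additive. On a convex set where none of them vanishes, one mode sequence applies and the cost is affine. Hence Assumption 2 holds, and the rank is 1. The generic rate is thus $O(K^{-2})$ for every horizon and state dimension, although a safe cell must follow a single mode sequence.

### C. Scope of the results

Only the exponent is dimension-free. The constants depend on $d$, $m$, $\sigma$, and $A$, and those given by our proofs can be very large. The theorems count cells and do not bound solver time, and we make no claim about small values of $K$.

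## VI. Analytical examples

### A. A joint constraint with two different exponents

Let $d\ge2$ and $\varepsilon\in(0,1)$. Let $\theta$ be uniform on $[0,1]^d$, let $\mathcal X=[0,1]^d$, and consider the constraint $\theta\le x$, so that $R(x)=1-\prod_ix_i$. With $\bar x=(1-\varepsilon)^{1/d}\mathbf 1$, take
$$J(x,\theta)=f(x)=1-R(x)+\gamma\|x-\bar x\|^2,\qquad\gamma\ge0.$$
Then $J^\star_\varepsilon=1-\varepsilon$, and
$$(f(x)-J^\star_\varepsilon)+(R(x)-\varepsilon)=\gamma\|x-\bar x\|^2.$$

For $\gamma>0$, this identity gives the first two conditions in (4). The points $(1-\varepsilon+s)^{1/d}\mathbf 1$ give the third. Here $T=\mathbf 1^\perp$, and every row is exposed with local rank 1. By Theorem 2, $\Gamma(K)\asymp K^{-2}$.

For $\gamma=0$, we have instead $\Gamma(K)\asymp K^{-1/d}$. A uniform grid gives the upper bound, since it has $\chi\le CK^{-1/d}$. For the lower bound, suppose that $J^\star_{\mathrm{RP}_\varepsilon}\ge J^\star_\varepsilon-\eta$ with $\eta$ small. Fix $b$ with $1-\varepsilon<b<(1-\varepsilon)^{1/d}$, and let $I=[1-\varepsilon,b]$, $W=I^d$, and $\tau_l(\theta)=\theta_l$. Let $x_{l,t}$ have $l$-th coordinate $t$, and all other coordinates equal to
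$$\big((1-\varepsilon-2\eta)/t\big)^{1/(d-1)}\in[b,1].$$
This point has cost $J^\star_\varepsilon-2\eta$ and risk $\varepsilon+2\eta$. Lemma 5 applies with $\alpha=2\eta$ and gives $1/K\le C\eta^d$.

This example shows that the exceptional null set in Theorem 1 cannot be removed. It also shows that, for every partition, $\mathrm{RP}_\varepsilon$ has a feasible point of risk at least $\varepsilon+K^{-1/d}/C$. Since $R$ is Lipschitz, the Hausdorff distance between the feasible sets of $\mathrm{RP}_\varepsilon$ and $\mathrm{PP}_\varepsilon$ is at least $K^{-1/d}/C$, for every $\gamma$. An analysis through this distance, as in [1, Lemma 4], therefore cannot reach the rate $K^{-2}$.

### B. Every exponent occurs

Let $1\le k\le d$, let $\theta$ be uniform on $[-1,1]^d$, and consider
$$-x_0\le\theta_1\le x_1+\sum_{l=2}^kx_l\theta_l .$$
Let $\mathcal X\subset\mathbb R^{k+1}$ be a small ball around $\bar x=(1-\varepsilon,1-\varepsilon,0,\dots,0)$, on which $R(x)=1-(x_0+x_1)/2$. The cost $1-R(x)+\|x-\bar x\|^2$ gives a stable problem, as above. We have $T=\{u:u_0+u_1=0\}$, and the two rows are exposed with local ranks $1$ and $k$. Hence $\Gamma(K)\asymp K^{-2/k}$. The rows have rank $k$, so Theorem 1 is sharp for every $k$.

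## VII. Conclusions

We have determined how fast partition-based bounds on a chance-constrained optimal value can converge. For additive uncertainty, graded partitions generically achieve $O(K^{-2})$ in every dimension. This exponent is optimal, and it can be attained from data. For smooth nondegenerate problems, the exact exponent is set by the local rank of a single exposed row. Sharp constants, and constraints that are nonlinear in the uncertainty, remain open.

## Appendix

### A. Proof of Lemma 1

Let $E\subseteq\mathcal D$ be the event. The cone $\{t\tilde\theta:\theta\in E,\ 0\le t\le1\}\subset\mathbb R^{d+1}$ has volume equal to a fixed multiple of $\operatorname{vol}(E)$. It lies in the unit ball and in the slabs $|b_l^\top u|\le s_l$.

Within the span of the $b_l$, these slabs cut out a parallelepiped of volume $\prod_l(2s_l)/\|b_1\wedge\dots\wedge b_q\|$. The orthogonal directions contribute a factor of at most $2^{d+1-q}$. The claim follows since the density is bounded. ∎

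### B. Proof of Lemma 2

*Number of cells.* There are at most $C_\kappa$ pieces. Each contains at most $(C_\kappa\log(2/\rho))^m\le C_\kappa/\rho$ blocks. On a block that is cut in Step 3,
$$\min_{y\in\mathcal Y_G}\lambda_y^{1/2}\le w_B\le1. \tag{8}$$
Hence $w_B\ge\sqrt\kappa\rho$ and $\nu_B\le1$, so Step 3 uses at most $C/\nu_B$ hyperplanes.

Their coefficient vectors lie in $V_G$, and $M$ hyperplanes through the origin divide a space of dimension $k+1$ into at most $2M^k$ regions. The block therefore contains at most $C\nu_B^{-k}\le C(\kappa\rho)^{-k}w_B$ cells. Within a piece, a block is determined by the sign and the level of each $y\in\mathcal Y_G$. Summing geometric series gives
$$\sum_Bw_B\le\Big(2\sum_{l\ge0}(1+\kappa)^{-l/(2m)}\Big)^m\le C_\kappa .$$
The total is at most $C_\kappa\rho^{-k}$.

*Crossed cells.* The blocks kept in Step 2 lie in $\mathcal E_r$, as do those with some $\lambda_y\le\kappa r^2$. Consider a crossed cell in any other block $B$, so that $w_B\ge\sqrt\kappa\,r$ by (8). Let $\theta$ be any point of the cell, and let $\theta'$ be a point of its closure with $a[\theta']=0$.

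*Case 1: the group of the piece is not $G$.* Then $y_i$ was used in Step 2, and $\lambda_{y_i}\le|y_i[\theta']|\le r$. Both $y_i[\cdot]$ and $(a-y_i)[\cdot]$ vary by at most $\kappa r$ on the block. Therefore
$$|a[\theta]|\le2\kappa r,\qquad |y_{i_0}[\theta]|\le|y_i[\theta]|\le2r, \tag{9}$$
where $y_{i_0}\in\mathcal Y_G$.

*Case 2: the group of the piece is $G$.* Write $\zeta=\zeta(\theta)$ and $\zeta'=\zeta(\theta')$. The vector $\zeta$ is $\tilde\theta$ divided by a number in $[1,1+\kappa]$, and likewise for $\zeta'$. Thus $\|\zeta'\|\le1$ and $\|\zeta-\zeta'\|\le2\kappa$. Also $a^\top\zeta'=0$, so $|y_i^\top\zeta'|\le r$.

On $[-2r,2r]$, the derivative of $t\mapsto\arctan(t/\rho)$ is at least $\rho/(5r^2)$. Moreover, $\nu_B\le\sqrt\kappa\rho/r<\rho/(5r)$. The cuts of Step 3 therefore force $y_i^\top\zeta\in[-2r,2r]$, and
$$|y_i^\top(\zeta-\zeta')|\le\frac{5r^2\nu_B}{\rho}=\frac{5\kappa r^2}{w_B}\le5\sqrt\kappa\,r. \tag{10}$$
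It follows that $|a[\theta]|\le(1+\kappa)(5\sqrt\kappa\,r+2\kappa r)\le8\sqrt\kappa\,r$. Together with (9), this proves (a).

For (b), write $a=y_i+v+\psi$, where $v\in V_G$, $\|v\|\le r$, and $\|\psi\|\le r^2$. In Case 2, (10) and the cuts along the basis of $V_G$ give
$$|a[\theta]|\le2\,|a^\top(\zeta-\zeta')|\le2\Big(\frac{5\kappa r^2}{w_B}+\sqrt{k+1}\,r\nu_B+2\kappa r^2\Big)\le\frac{C\kappa r^2}{w_B}.$$
By (8) and (9), every crossed cell lies in the union of $\mathcal E_r$ and the sets
$$\big\{|a[\theta]|\le2\kappa r,\ |y[\theta]|\le2r\big\},\qquad \big\{|a[\theta]|\,|y[\theta]|^{1/2}\le C\kappa r^2\big\},\qquad y\in\mathcal Y_G.$$
After taking even powers, this union has the stated polynomial description.

If $r\le\sigma/2$, then $\|a\wedge y\|\ge\sigma/2$ by (2). Lemma 1 bounds the probability of the first set by $C\kappa r^2$. We split the second set according to $2^{-l-1}<|y[\theta]|\le2^{-l}$, $l\ge0$. By Lemma 1, its probability is at most
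$$C\kappa r^2\sum_{l\ge0}2^{l/2}\,2^{-l}\le C\kappa r^2 .$$
If $r>\sigma/2$, we use instead the slab $|a[\theta]|\le\kappa$. It contains all crossed cells by Step 1, and its probability is at most $C\kappa\le4C\kappa r^2/\sigma^2$. ∎

### C. Proof of Lemma 3

We prove directly the one-sided version of Krylov's theorem that is needed. For $\varepsilon>\min R$, let
$$\varphi(c,\varepsilon)=\max\{-f(x)-c^\top x:x\in\mathcal X,\ R(x)\le\varepsilon\}.$$
This function is convex in $c$. It is nondecreasing in $\varepsilon$, and right-continuous by compactness. Hence
$$\mu(E\times(s,t])=\int_E\big(\varphi(c,t)-\varphi(c,s)\big)\,dc$$
defines a locally finite measure. For almost every $(c,\varepsilon)$, there is a constant $C$ such that, for all small $r>0$:

1. the average of $\varphi(\cdot,\varepsilon)$ over the ball $\mathbb B(c,2r)$ is at most $\varphi(c,\varepsilon)+Cr^2$;
2. $\mu\big(\mathbb B(c,2r)\times(\varepsilon,\varepsilon+r^2]\big)\le Cr^{n+2}$;
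3. $\varphi(c,\varepsilon)-\varphi(c,\varepsilon-r)\le Cr$.

Properties 1 and 3 follow from Fubini's theorem, since a convex function has a second-order expansion almost everywhere and a monotone function is differentiable almost everywhere [14]. Property 2 follows from the weak-type maximal inequality [15, Ch. I] for the metric $\max\{\|c-c'\|,|\varepsilon-\varepsilon'|^{1/2}\}$, whose balls of radius $r$ have volume proportional to $r^{n+2}$.

Fix such a pair, absorb $c^\top x$ into $f$, and let $x^\star$ be a minimizer. Property 3 is the last condition in (4). The function
$$\psi(u)=\varphi(c+u,\varepsilon+r^2)-\varphi(c,\varepsilon)+u^\top x^\star$$
is convex and nonnegative. By properties 1 and 2, its average over $\mathbb B(0,2r)$ is at most $Cr^2$. For $\|u\|\le r$, convexity bounds $\psi(u)$ by its average over $\mathbb B(u,r)$, so $\psi(u)\le2^nCr^2$.

If $R(x)\le\varepsilon+r^2$, then $\psi(u)\ge J^\star_\varepsilon-f(x)-u^\top(x-x^\star)$. Maximizing over $\|u\|\le r$ gives
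$$J^\star_\varepsilon-f(x)+r\|x-x^\star\|\le Cr^2.$$
Since $\mathcal X$ and $f$ are bounded, this extends to all $r>0$ with a larger $C$. For every $r>\sqrt{e(x)}$ we obtain $J^\star_\varepsilon-f(x)\le Cr^2$ and $\|x-x^\star\|\le(C+1)r$. Letting $r\downarrow\sqrt{e(x)}$ gives the first two conditions in (4). ∎

### D. Proof of Lemma 4

By (5), $x^\star$ is feasible for $\mathrm{RP}_{\varepsilon+\delta}$. A minimizer $x$ of this problem thus satisfies $f^-(x)\le J^\star_\varepsilon+\delta$ and $R^-(x)\le\varepsilon+\delta$. Using (5) again,
$$e(x)\le4\delta+\Delta(x)\le5\xi+\tfrac12e(x).$$
Hence $e(x)\le10\xi$ and $\Delta(x)\le6\xi$. By (4),
$$\underline J\ge f(x)-\Delta(x)-2\delta\ge J^\star_\varepsilon-10A\xi-8\xi .$$

Now let $6\xi\le1/A$, and let $x'$ minimize $\mathrm{CP}_{\varepsilon-6\xi}$. By (4), $e(x')\le6A\xi$, so $\Delta(x')\le4\xi$. Then
$$R^+(x')\le R(x')+\delta+4\xi\le\varepsilon-\delta,$$
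and $x'$ is feasible for $\mathrm{PP}_{\varepsilon-\delta}$. Therefore
$$\overline J\le f(x')+\Delta(x')+2\delta\le J^\star_\varepsilon+6A\xi+6\xi .$$
Subtracting the two bounds and using $A\ge1$ proves the claim. ∎

### E. Proof of Lemma 5

Divide $I$ into $L=\lfloor|I|/(12kH^2\alpha)\rfloor\ge1$ equal intervals, with endpoints $t^0<\dots<t^L$. Each has length at most $24kH^2\alpha$. Call $\theta\in W$ *bad* if, for some $l$ and $p$, one of the following holds:

- $|\tau_l(\theta)-t^p|\le\alpha$;
- $g(x_{l,t^p},\theta)>0$, but the cell of $\theta$ is not unsafe at $x_{l,t^p}$.

Every point of an unsafe cell violates the constraint. So, for fixed $l$ and $p$, the second event has probability at most $R(x_{l,t^p})-R^-(x_{l,t^p})\le\alpha$. The bad points thus have mass at most
$$k(L+1)(2H+1)\alpha\le6kHL\alpha\le\frac{|I|}{2H}\le\frac{\mathbb P(W)}2 .$$
Hence some cell $S$ contains points of $W$ that are not bad, of total mass at least $\mathbb P(W)/(2K)$.

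Take such a point $\theta$ and fix $l$. There is an index $p$ with $t^{p-1}+\alpha<\tau_l(\theta)<t^p-\alpha$. For $p'<p$, the point $\theta$ satisfies the constraint at $x_{l,t^{p'}}$, so $S$ is not unsafe there. At $x_{l,t^p}$ it violates the constraint, so $S$ is unsafe there because $\theta$ is not bad. Thus $p$ is the first index at which $S$ is unsafe, and it depends only on $S$ and $l$. Taking $t_l=t^p$ proves the claim. ∎
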